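# The exact complexity of Newton path following for $\ell_2$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Liu (2021) approximate the $\ell_2$-regularized solution path of a convex loss by taking one Newton step per grid point. Under a local Lipschitz condition on the Hessian with exponent $\gamma_1$, they show that $\mathcal O(\epsilon^{-1/2})$ steps give accuracy $\epsilon$ when $\gamma_1\ge1$, and they leave the case $\gamma_1<1$ open. We prove that the worst-case number of steps is $\Theta(\epsilon^{-\max\{1/4,\,1-\gamma_1\}})$ for every $\gamma_1\in[0,2)$. The main result is the lower bound. It comes from a loss with bounded condition number, and it holds even when the grid is chosen with full knowledge of the loss. Hence the rate $\epsilon^{-1/2}$ extends exactly to $\gamma_1\ge1/2$, and losses with a Lipschitz Hessian require $\Theta(1/\epsilon)$ steps. For comparison, we determine the exponent of Runge–Kutta solvers when $\gamma_1>1/2$, and that of the best second-order method for all $\gamma_1$. Newton path following attains the best exponent if and only if $\gamma_1\ge3/4$.

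## 1 Introduction

Regularized estimators are usually computed for a whole range of penalties, with each solution used to initialize the next. The simplest second-order version of this idea takes a single Newton step whenever the penalty changes (Rosset, 2004). Its cost is the number of grid points, so the basic question is how coarse the grid can be.

To be specific, let $L$ be a convex loss, let $C(t)=e^t-1$, and consider the path
$$\theta(t)=\arg\min_\theta f_t(\theta),\qquad f_t(\theta)=e^{-t}\Big(C(t)L(\theta)+\tfrac12\|\theta\|^2\Big),\qquad t\ge0 .$$
Zhu and Liu (2021) showed that linear interpolation of $\mathcal O(\epsilon^{-1/2})$ Newton iterates minimizes every $f_t$ to accuracy of order $\epsilon$. Their smoothness assumption has an exponent $\gamma_1\in[0,2)$, with $\gamma_1=1$ for logistic regression and $\gamma_1=0$ for a general loss with a Lipschitz Hessian. Their complexity bound (Theorem 6 there) requires $\gamma_1\ge1$. For smaller exponents their step sizes may shrink to zero, and they describe this case as difficult.

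One may hope that the small steps are an artifact of the analysis, and that a good adaptive rule would avoid them. We show that no rule can. We construct a loss on which every long step starts a divergent Newton iteration in two auxiliary coordinates, and no later choice of grid points stops the divergence. With a matching upper bound, this determines the complexity of the method for all $\gamma_1$.

Earlier work on approximate paths includes bounds of order $\epsilon^{-1/2}$ for piecewise constant approximation (Giesen et al., 2012; Ndiaye et al., 2019) and grid selection for general solvers (Zhu and Liu, 2023). Faster rates are known when the penalty is bounded away from zero or the objective is uniformly strongly convex. Rosset (2004) proves a second-order error bound at the grid points, which already suggests the exponent $1/4$. Liu and Grigas (2023) analyze Euler and trapezoid schemes, and Dong et al. (2025) exploit higher smoothness of the path. These results do not give the complexity as the penalty vanishes.

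As an optimization method, Newton's iteration with a vanishing penalty goes back to Bakushinskii (1976), whose analysis lets the penalty decay like $1/k$. Marteau-Ferey et al. (2019) study it for generalized self-concordant losses. Known lower bounds for path following rely on paths with many turns (Gärtner et al., 2012; Mairal and Yu, 2012; Allamigeon et al., 2018). Ours relies on the dynamics of the iteration, and the underlying problem is well conditioned. We are not aware of an earlier lower bound of this kind that holds for all grids.

In summary,

- we construct a loss on which Newton path following is slow for every grid, and give a grid that matches the resulting bound;
- we show that Runge–Kutta solvers of any order need $\Omega(\epsilon^{-1/2})$ evaluations, and that Euler's method attains this when $\gamma_1>1/2$;
- we show that moving the center of the penalty removes the obstruction and is optimal up to logarithmic factors.

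Section 2 describes the methods and the class of losses. Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in the appendices.

## 2 Approximation of the solution path

All norms are Euclidean or spectral. We use the smoothness assumption of Zhu and Liu (2021).

**Assumption (A1).** The loss $L:\mathbb R^p\to\mathbb R$ is convex and twice continuously differentiable. Whenever $\delta^\top[\nabla^2L(\theta)]^{\gamma_2}\delta\le\beta^{-2}$,
$$\|\nabla L(\theta+\delta)-\nabla L(\theta)-\nabla^2L(\theta)\delta\|\le\beta\,\delta^\top[\nabla^2L(\theta)]^{\gamma_1}\delta .$$

Fix $\beta\ge1$ and $\gamma_1,\gamma_2\in[0,2)$, and put
$$q=\max\{0,\,1-\gamma_1\}.$$
Let $\mathcal L$ be the class of losses, in any dimension, that satisfy (A1), have a minimizer $\theta^\star$, and obey $\|\theta^\star\|,\|\nabla L(0)\|,\|\nabla^2L(0)\|\le1$. Implied constants, and the meaning of "small $\epsilon$", depend only on $\beta,\gamma_1,\gamma_2$.

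Given a grid $0<t_1\le\dots\le t_N$, write $C_k=C(t_k)$ and $\lambda_k=1/C_k$. The Newton method starts from $\theta_0=0$ at $t_0=0$ and sets
$$\theta_{k+1}=\theta_k-\big(\nabla^2L(\theta_k)+\lambda_{k+1}I\big)^{-1}\big(\nabla L(\theta_k)+\lambda_{k+1}\theta_k\big).\tag{1}$$
Repeating a grid point amounts to taking several Newton steps there, and we keep the last one. The approximate path $\tilde\theta(t)$ interpolates the iterates linearly in $t$ and equals $\theta_N$ for $t\ge t_N$. We call a path *$\epsilon$-accurate* if
$$\sup_{t\ge0}\big\{f_t(\tilde\theta(t))-f_t(\theta(t))\big\}\le\epsilon .$$
Letting $t\to\infty$ shows that this requires $L(\theta_N)-L(\theta^\star)\le\epsilon$.

Numerical ODE methods use the same interpolation. They obtain their iterates from the equation
$$\theta'(t)=-e^t\big(C(t)\nabla^2L(\theta(t))+I\big)^{-1}\nabla L(\theta(t)),\qquad\theta(0)=0,\tag{2}$$
which the exact path satisfies (Zhu and Liu, 2021, Theorem 1).

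## 3 Complexity bounds

### 3.1 Newton method: a lower bound for all grids

The example is built from three fixed $C^\infty$ functions on $\mathbb R$:

- a nondecreasing function $b$ with $b=-1$ on $(-\infty,-1]$, $b=0$ on $[1,\infty)$, and $b'\ge1/2$ on $[-1/2,1/2]$;
- a function $\chi$ supported in $(-1/2,1/2)$ with $\chi(y)=y$ for $|y|\le1/4$;
- a function $S$ with $S=0$ on $(-\infty,1/2]$, $0\le S''\le20$, bounded $S'''$, and
$$S'=8\cdot4^j\quad\text{on}\quad I_j=[4^j,\,2\cdot4^j],\qquad j=0,1,2,\dots$$

To obtain $S$, take a smooth step $s$ that rises from $0$ to $1$ on $[0,1]$ with $0\le s'\le5/4$. Then set $S'(z)=8s(2z-1)+\sum_{j\ge1}6\cdot4^js(2\cdot4^{-j}z-1)$.

Let $D\ge1$ be an integer. The parameter $\theta\in\mathbb R^{4D+1}$ consists of a coordinate $x$ and pairs $(y_{il},z_{il})$ for $0\le i<D$ and $l\in\{1,2\}$. For a sufficiently small absolute constant $\kappa>0$, define
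$$\Psi(\theta)=\frac{(x-D)^2}2+\sum_{i,l}\Big[\frac{y_{il}^2+z_{il}^2}2+S(y_{il}+z_{il})+S(-z_{il})-l\kappa\,b(x-i)\chi(y_{il})\Big].\tag{3}$$

**Theorem 1.** *There are absolute constants $c_0,K>0$ such that the following holds for every $D$. The Hessian of $\Psi$ is $K$-Lipschitz and satisfies $\frac12I\preceq\nabla^2\Psi\preceq62I$, and the minimizer is $\theta^\star=(D,0,\dots,0)$. For every sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$, the iterates (1) for $\Psi$ satisfy*
$$\|\theta_N-\theta^\star\|\ge c_0D\qquad\text{for all }N\le c_0D .$$

The coordinate $x$ has to travel from $0$ to $D$. A long step that starts near $x=i$ displaces $y_{i1}$ and $y_{i2}$ in proportion to its length. The two displacements differ by a factor of two, so one of them lies in some interval $I_j$. Once the penalty is at most one, every further Newton step multiplies the size of that pair by about four. Each location has its own pairs, so earlier steps cannot be used to disable the mechanism.

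Rescaling $\Psi$ gives a lower bound under (A1).

**Corollary 1.** *There is an absolute constant $c>0$ with the following property. If $\epsilon\le c$ and $c\beta\epsilon^{-q}\ge1$, then there is a loss $L\in\mathcal L$ such that, on every grid,*
$$L(\theta_N)-L(\theta^\star)>\epsilon\qquad\text{for all }N\le c\beta\epsilon^{-q}.$$

The loss is fixed before the grid is chosen. The bound therefore covers adaptive and randomized grid rules, including rules that try steps and reject them at no cost. It concerns only the last iterate, so a better interpolation scheme does not help. The condition number of the loss is at most $124$, so gradient descent halves its error in a bounded number of steps.

### 3.2 Newton method: an optimal grid

Let $c_1=1/(200\beta)$ and
$$a(C)=\begin{cases}c_1\epsilon^{1/4}C^{-1/2},&C\le1,\\ c_1\min\{\epsilon^{1/4}C^{1/4-q/2},\ C^{-q}\},&C\ge1.\end{cases}$$
Consider the grid
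$$C_1=\sqrt\epsilon/8,\qquad C_{k+1}=(1+a(C_k))\,C_k,\tag{4}$$
stopped at the first $N$ with $C_N\ge2/\epsilon$.

**Theorem 2.** *For small $\epsilon$, the Newton method on the grid (4) is $\epsilon$-accurate for every $L\in\mathcal L$. The number of steps is at most $K'\beta\,\epsilon^{-\max\{1/4,q\}}$, where $K'$ depends only on $\gamma_1$.*

For $\gamma_1<1$, the restriction $a(C)\lesssim C^{-q}$ is essentially the stability condition in Theorem 3 of Zhu and Liu (2021), and we follow their recursion for the gradient norm. Their convexity bound on the interpolation error is replaced by a second-order estimate.

Let $N^\star(\epsilon)$ be the smallest $N$ such that each $L\in\mathcal L$ has some grid of at most $N$ points on which the Newton method is $\epsilon$-accurate.

**Corollary 2.** *For every $\gamma_1\in[0,2)$, $\;N^\star(\epsilon)=\Theta\big(\epsilon^{-\max\{1/4,\,1-\gamma_1\}}\big)$.*

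Thus a bound of order $\epsilon^{-1/2}$ over $\mathcal L$ holds if and only if $\gamma_1\ge1/2$. For $\gamma_1\le3/4$, Corollary 1 and Theorem 2 also agree in their dependence on $\beta$. Since (4) does not depend on the loss, full knowledge of the loss saves at most a constant factor in the worst case.

### 3.3 Numerical ODE methods

By a *Runge–Kutta solver* we mean an explicit Runge–Kutta method for (2), of any order, whose weights sum to one and whose nodes are the row sums of its coefficient matrix and lie in $[0,1]$. Its step sizes are at most one. They may be chosen by any deterministic rule based on earlier values of the vector field.

**Theorem 3.**

*(i) Suppose that $\beta$ exceeds a certain absolute constant. Then every Runge–Kutta solver that is $\epsilon$-accurate on $\mathcal L$ uses $\Omega(\epsilon^{-1/2})$ evaluations of the vector field in the worst case.*

*(ii) If $\gamma_1>1/2$, then Euler's method on a suitable grid of $\mathcal O(\epsilon^{-1/2})$ points is $\epsilon$-accurate on $\mathcal L$.*

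The ODE bound in Appendix B of Zhu and Liu (2021) assumes strong convexity and grows exponentially in $t$, and they suggest that a sharper bound may hold. Part (ii) gives one that is uniform in $t$. Part (i) shows that raising the order brings no worst-case gain under (A1). Its proof adapts the classical adversary argument for initial value problems (see Kacewicz, 1987).

### 3.4 General second-order methods

Finally, consider any deterministic algorithm that evaluates $L$, $\nabla L$ and $\nabla^2L$ at points of its choice and returns a path of any form.

**Theorem 4.** *Let $r=\max\{1/4,\ q/(1+2q)\}$.*

*(i) An $\epsilon$-accurate path can be computed for every $L\in\mathcal L$ with $\mathcal O(\epsilon^{-r}\ln^2(1/\epsilon))$ evaluations.*

*(ii) Every algorithm that is $\epsilon$-accurate on $\mathcal L$ uses $\Omega(\epsilon^{-r})$ evaluations in the worst case.*

The algorithm in (i) still takes only full Newton steps. At a certain point it stops decreasing the penalty and moves its center instead, as in accelerated proximal point methods (Güler, 1992; Monteiro and Svaiter, 2013). For a Lipschitz Hessian, this lowers the exponent from $1$ to $1/3$. Table 1 collects the results.

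| Range of $\gamma_1$ | Newton, best grid | Runge–Kutta solvers | Best second-order method |
|---|---|---|---|
| $[0,1/2]$ | $1-\gamma_1$ | at least $1/2$ | $(1-\gamma_1)/(3-2\gamma_1)$ |
| $(1/2,3/4)$ | $1-\gamma_1$ | $1/2$ | $1/4$ |
| $[3/4,2)$ | $1/4$ | $1/2$ | $1/4$ |

*Table 1: Worst-case exponents of $1/\epsilon$.*

## 4 Discussion

We have determined how far the Newton method of Zhu and Liu (2021) can be improved by choosing its grid. For $\gamma_1\ge3/4$ it reaches the best possible exponent. Below this value it is polynomially slower than necessary, whatever the grid.

Several questions remain. The dimension of our example grows in proportion to the number of steps, and we do not know the complexity in a fixed dimension. Theorem 1 concerns full Newton steps and does not cover line searches. We have also not determined the Runge–Kutta exponent for $\gamma_1\le1/2$, or whether the logarithmic factors in Theorem 4 are needed.

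## Appendix A. Proofs of main results

**Proof of Theorem 1.** In this proof, implied constants depend only on $b$, $\chi$ and $S$.

*Step 1: regularity.* Call the pair $(i,l)$ *active* if $|x-i|<1$. At most four pairs are active at any point. For the other pairs, all derivatives of $b(x-i)$ vanish.

The quadratic terms in (3) have Hessian $I$. The terms in $S$ have a block diagonal Hessian between $0$ and $60I$, and a block diagonal third derivative with bounded blocks. For the coupling terms, derivatives involving $x$ come only from active pairs, and the remaining derivatives are diagonal with entries $\mathcal O(\kappa)$. The second and third derivatives of their sum therefore have norm $\mathcal O(\kappa)$, uniformly in $D$.

This proves the Hessian bounds for small $\kappa$. The gradient vanishes at $(D,0,\dots,0)$, since $D-i\ge1$ for all $i$.

*Step 2: a single Newton step.* Write $\lambda=\lambda_{k+1}$, $\Delta_k=x_{k+1}-x_k$ and $\xi_j=D/(1+\lambda_j)$. The sequence $\xi_j$ is nondecreasing. A superscript $+$ denotes the value after the step. Say that a pair is *at rest* if $z=0$ and $|y|\le1/4$.

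An inactive pair forms its own block in the Newton system. If it has $z=0$ and $y\le1/4$, then the terms in $S$ vanish nearby, and
$$z^+=0,\qquad y^+=\frac{l\kappa b\,(\chi'(y)-y\chi''(y))}{1+\lambda-l\kappa b\,\chi''(y)}=\mathcal O(\kappa).\tag{5}$$
Here and below, $b$ and its derivatives are evaluated at $x_k-i$. Such a pair is at rest after the step.

Now suppose that all active pairs are at rest. The Newton equations for these pairs and for $x$ are
$$z^+=0,\qquad y^+=\frac{l\kappa(b+b'\Delta_k)}{1+\lambda},\qquad(1+\lambda)x_{k+1}-D=\kappa\sum_{\text{active}}l\,(b'y^++b''y\,\Delta_k).\tag{6}$$
For small $\kappa$, they imply
$$|x_{k+1}-\xi_{k+1}|\le(1+|\Delta_k|)/10.\tag{7}$$

*Step 3: the coordinate $x$ does not return.* We record some consequences of (7), valid up to any index before which (7) has held at every step. Since $|\Delta_j|\le|x_{j+1}-\xi_{j+1}|+|\xi_{j+1}-x_j|$, we have
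$$|x_{j+1}-\xi_{j+1}|\le(1+|\xi_{j+1}-x_j|)/9 .$$
If $x_k\le\xi_{k+1}$, then induction on $j$ and the monotonicity of $\xi_j$ give
$$|x_j-\xi_j|\le\tfrac18+\tfrac19(\xi_j-x_k),\qquad j>k.\tag{8}$$
Taking $k=0$ yields
$$-\tfrac18\le x_j\le\tfrac{10}9\xi_j+\tfrac18.\tag{9}$$
If $\Delta_k\ge3$, then (7) gives $\xi_{k+1}-x_k\ge2.6$, and (8) gives
$$x_j-x_k\ge\tfrac89\cdot2.6-\tfrac18>2,\qquad j>k.\tag{10}$$

*Step 4: active pairs are always at rest.* Say that a pair is *left behind* if it was active at an earlier index $k'$ with $\Delta_{k'}\ge3$. We claim that at every index $k$, each pair is

- left behind, or
- at rest, or
- inactive with $z=0$ and $y\le0$.

All pairs are at rest at $k=0$. Suppose that the claim holds at $k$ and that (7) held at all earlier steps. By (10), a pair that was left behind has $x_k>i+1$ and is inactive. Hence every active pair is at rest, and (6) and (7) hold at step $k$.

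By (5), the inactive pairs that were not left behind are at rest after the step. For an active pair there are three cases. If $\Delta_k\ge3$, it is left behind. If $|\Delta_k|<3$, then $y^+=\mathcal O(\kappa)$ and it is at rest. If $\Delta_k\le-3$, it becomes inactive, and $y^+\le0$ because $b\le0\le b'$. This proves the claim, so (6)–(10) apply throughout.

*Step 5: a long step causes divergence.* Suppose that $k<N$ and
$$\lambda_{k+1}\le1,\qquad-\tfrac12\le x_k\le D-\tfrac12,\qquad\Delta_k\ge8/\kappa .$$
Choose $i$ with $|x_k-i|\le1/2$. By (6), the two pairs with this index move to $(\eta,0)$ and $(2\eta,0)$, where
$$\eta\ge\kappa(\Delta_k/2-1)/2\ge\kappa\Delta_k/8\ge1 .$$
One of $\eta$ and $2\eta$ lies in an interval $I_j$ with $4^j\ge\eta/2$. We follow the corresponding pair. By (10), its coupling term vanishes at all later iterates.

Say that the pair has *level $j$* if one of the numbers $y+z$ and $-z$ lies in $I_j$ and the other is nonpositive. At index $k+1$ it has level $j$. At such a point its Hessian is the identity, and the Newton step with penalty $\lambda$ sends it to
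$$\frac{8\cdot4^j}{1+\lambda}(-1,-1)\quad\text{if }y+z\in I_j,\qquad\quad\frac{8\cdot4^j}{1+\lambda}(0,1)\quad\text{if }-z\in I_j .$$
For every $\lambda\in[0,1]$, both points have level $j+1$. The level therefore increases at every step. Writing $d_N=\|\theta_N-\theta^\star\|$, we get
$$\sqrt2\,d_N\ge4^{j+N-k-1}\ge\frac{\kappa\Delta_k}{16}\,4^{N-k-1}.\tag{11}$$

*Step 6: counting.* Take $c_0=\kappa/160$ and $N\le c_0D$. We may assume $N\ge1$, so that $D\ge5$. We may also assume $d_N\le D/10$, so that $x_N\ge0.9D$.

Let $k_1$ be the first index with $x_{k_1}\ge0.9D$. Let $k_0$ be the last index $j\le N$ with $j=0$ or $\lambda_j>1$. By (9), $x_j\le0.6D$ for all $j\le k_0$, so $k_0<k_1$. Every step with $k_0\le k<k_1$ either has $\Delta_k<8/\kappa$ or satisfies (11). Summing a geometric series gives
$$0.3D\le\sum_{k=k_0}^{k_1-1}\Delta_k\le\frac{8N}\kappa+\frac{32\,d_N}\kappa .$$
Hence $d_N\ge c_0D$. ∎

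**Proof of Corollary 1.** Let $m=8\epsilon/c_0^2$ if $\gamma_1<1$, and let $m=1/62$ otherwise. For small $c$, both choices satisfy $8\epsilon/c_0^2\le m\le1/62$. Define
$$D=\lfloor\beta m^{\gamma_1-1}/(2K)\rfloor,\qquad L(\theta)=mD^{-2}\Psi(D\theta).$$
For small $c$ we have $c_0D\ge c\beta\epsilon^{-q}$.

The Hessian of $L$ lies between $(m/2)I$ and $I$ and is $mDK$-Lipschitz. Hence the left side of (A1) is at most
$$\tfrac12mDK\|\delta\|^2\le\beta(m/2)^{\gamma_1}\|\delta\|^2\le\beta\,\delta^\top[\nabla^2L(\theta)]^{\gamma_1}\delta .$$
Also $\|\theta^\star\|=1$, and so $\|\nabla L(0)\|\le1$. Thus $L\in\mathcal L$.

The points $D\theta_k$ are the iterates (1) for $\Psi$ with penalties $\lambda_k/m$. For $N\le c_0D$, Theorem 1 and strong convexity give $L(\theta_N)-L(\theta^\star)\ge mc_0^2/4>\epsilon$. ∎

The upper bounds use the following notation:
$$R(t,\theta)=C(t)\nabla L(\theta)+\theta,\qquad E_\theta(\delta)=\nabla L(\theta+\delta)-\nabla L(\theta)-\nabla^2L(\theta)\delta,$$
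$$\varrho(C)=\min\{1,C\},\qquad W(C)=\min\{C,C^q\}.$$
Note that $\varrho\le W$ and $C^{1-\gamma_1}\varrho^2\le W$. We abbreviate $R_k=R(t_k,\theta_k)$.

**Lemma 1.** *Let $L\in\mathcal L$.*

*(a) For all $t$ and $\theta$, $\|\theta\|\le\varrho(C(t))+\|R(t,\theta)\|$.*

*(b) Let $C>0$ and $\delta=-(C\nabla^2L(\theta)+I)^{-1}u$. Suppose that $\beta^2\|u\|^2\le C^{\gamma_2}$, which holds in particular if $\beta\|u\|\le\varrho(C)$. Then $\|E_\theta(w\delta)\|\le\beta C^{-\gamma_1}\|u\|^2$ for all $w\in[0,1]$.*

*(c) If $C_N\ge2/\epsilon\ge1$ and $\|R(t,\tilde\theta(t))\|^2\le\epsilon e^t/2$ on $[0,t_N]$, then $\tilde\theta$ is $\epsilon$-accurate.*

**Proof of Lemma 1.** The function $e^tf_t$ is $1$-strongly convex with gradient $R(t,\cdot)$. Therefore
$$\|\theta-\theta(t)\|\le\|R(t,\theta)\|,\qquad f_t(\theta)-f_t(\theta(t))\le\tfrac12e^{-t}\|R(t,\theta)\|^2 .$$
Taking $\theta=0$ gives $\|\theta(t)\|\le C(t)$. Comparing $f_t(\theta(t))$ with $f_t(\theta^\star)$ gives $\|\theta(t)\|\le1$. This proves (a).

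Part (b) follows from (A1) and the inequality $h^\gamma/(1+Ch)^2\le C^{-\gamma}$, valid for $h\ge0$ and $\gamma\in[0,2]$.

For (c), only $t>t_N$ needs an argument. The point $\theta_N$ minimizes $L+\frac12\lambda_N\|\cdot\|^2$ to within $\|R_N\|^2/(2C_N)\le\epsilon/2$. Since $\|\theta(t)\|\le1$, lowering the penalty to $1/C(t)$ increases this gap by at most $\lambda_N/2\le\epsilon/4$. The gap for $f_t$ is smaller by the factor $1-e^{-t}$. ∎

**Proof of Theorem 2.** The first step has the form in Lemma 1(b) with $C=C_1$ and $u=C_1\nabla L(0)$. The lemma applies for small $\epsilon$ because $\gamma_2<2$. Since $\gamma_1<2$, it gives $\|E_0(w\theta_1)\|\le\beta C_1^{2-\gamma_1}\le c_1$, and so $\|R_1\|\le c_1C_1$. Moreover $\|\theta_1\|\le C_1$ and $\|\nabla^2L(0)\theta_1\|\le1$. Hence $\|R(t,\tilde\theta(t))\|\le4C_1=\sqrt\epsilon/2$ on $[0,t_1]$.

For $k\ge1$, let $a,\varrho,W$ denote their values at $C_k$, and put $\tau_k=(\epsilon e^{t_k})^{1/2}$. The definition of $a$ gives
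$$aW\le3c_1\varrho,\qquad a^2W\le c_1^2\tau_k,\qquad a(C_{k+1})\varrho(C_{k+1})\ge a\varrho/2.\tag{12}$$
In particular $a\le3c_1$. We show by induction that
$$\|R_k\|\le\min\{a\varrho,\ c_1\tau_k\}.$$
This holds for $k=1$. If it holds at $k$, then $\|\theta_k\|\le2\varrho$ by Lemma 1(a). The next step is $\delta=-(C_{k+1}\nabla^2L(\theta_k)+I)^{-1}u$ with $u=(1+a)R_k-a\theta_k$. Thus $\|\delta\|\le\|u\|\le4a\varrho$, and Lemma 1(b) gives
$$C_{k+1}\|E_{\theta_k}(w\delta)\|\le32\beta a^2W,\qquad w\in[0,1].\tag{13}$$
Since $R_{k+1}=C_{k+1}E_{\theta_k}(\delta)$, the bounds (12) and (13) complete the induction.

Now let $t=(1-w)t_k+wt_{k+1}$ and $\lambda=1/C(t)$. Substituting the Newton equation gives the identity
$$\lambda R(t,\theta_k+w\delta)=(1-w)\lambda_kR_k+\big[\lambda-(1-w)\lambda_k-w\lambda_{k+1}\big]\theta_k+w(\lambda-\lambda_{k+1})\delta+E_{\theta_k}(w\delta).$$
As a function of $t$, $\lambda$ satisfies $0\le\lambda''\le2\lambda(1+\lambda)^2$. Also $t_{k+1}-t_k\le a/(1+\lambda_k)$. The bracket is therefore at most $a^2\lambda_k/4$ in absolute value. Using $0\le\lambda-\lambda_{k+1}\le a\lambda_k$ and $\lambda_k\le2\lambda$, we obtain
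$$\|R(t,\tilde\theta(t))\|\le2\|R_k\|+9a^2\varrho+32\beta a^2W\le\tau_k/2 .$$
Lemma 1(c) now gives the accuracy.

Finally, $\ln(C_{k+1}/C_k)\ge a/2$, and $a(\cdot)$ changes by at most a factor of two within a step. So the number of steps needed to reach a grid value $T\ge1$ is at most an absolute constant times
$$\beta\Big(\epsilon^{-1/4}+\epsilon^{-1/4}\int_1^TC^{q/2-5/4}\,dC+\int_1^TC^{q-1}\,dC\Big).\tag{14}$$
Take $T=C_N\le4/\epsilon$. The middle term is $\mathcal O(\epsilon^{-1/4})$ if $q<1/2$, and $\mathcal O(\epsilon^{-q/2}\ln(1/\epsilon))$ otherwise. The last term is $\mathcal O(\epsilon^{-q})$ if $q>0$, and logarithmic otherwise. ∎

**Proof of Corollary 2.** By Corollary 1 and Theorem 2, it remains to show $N^\star(\epsilon)\gtrsim\epsilon^{-1/4}$. For $L(\theta)=(\theta-1)^2/2$ we have $\theta(t)=1-e^{-t}$, and accuracy means $|\tilde\theta(t)-\theta(t)|\le\sqrt{2\epsilon}$. Suppose that $\tilde\theta$ is affine on a subinterval of $[0,1]$ of length $\ell$. Taking a second difference gives $\ell^2/(4e)\le4\sqrt{2\epsilon}$, so $\ell\lesssim\epsilon^{1/4}$. ∎

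**Proof of Theorem 4(i).** By Theorem 2 we may assume $q>1/4$. Let $B$ be the first value in (4) with $B\ge\epsilon^{-1/(1+2q)}$, and run the Newton method until $C_k\ge2B$. By (14), this takes $\mathcal O(\epsilon^{-r}\ln(1/\epsilon))$ steps. It remains to treat $C(t)\ge2B$.

*Step 1: moving the center.* Define
$$P(z)=\arg\min_\theta\Big\{BL(\theta)+\tfrac12\|\theta-z\|^2\Big\},\qquad\rho=\frac{B^{-q}}{2\beta}.$$
Call $u=B\nabla L(\theta)+\theta-z$ the residual of $\theta$ at the center $z$. Then $\theta=P(z+u)$ and $\|\theta-P(z)\|\le\|u\|$.

If $\|u\|\le\rho$, then by Lemma 1(b) a Newton step reduces the residual norm to at most $\|u\|^2/(2\rho)$. The iterate computed at $C_k=B$ has residual norm at most $c_1B^{-q}\le\rho/2$ at the center $0$. We can therefore move the center by $\rho/2$ per Newton step, and converge quadratically wherever we stop. Moving a distance $\ell$ and then reaching residual norm $\zeta$ costs
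$$\mathcal O\big(1+\ell/\rho+\ln\ln(1/\zeta)\big)\ \text{steps}.\tag{15}$$

*Step 2: a smooth problem for the center.* For $0<\nu\le1/B$, let
$$\Phi_\nu(z)=\min_\theta\Big\{L(\theta)+\frac{\|\theta-z\|^2}{2B}\Big\}+\frac\nu2\|z\|^2 .$$
The first term is the Moreau envelope of $L$. It is convex, is minimized at $\theta^\star$, and has the $1/B$-Lipschitz gradient $(z-P(z))/B$. Hence $\Phi_\nu$ is $\nu$-strongly convex, has a $2/B$-Lipschitz gradient, and has a minimizer $z(\nu)$ of norm at most one.

For $\nu=1/(C-B)$, minimizing over $z$ first gives $L(\theta)+\|\theta\|^2/(2C)$. The suboptimality of $P(z)$ for this objective is therefore at most that of $z$ for $\Phi_\nu$.

Put $\eta=\epsilon/12$, $\nu_0=1/B$ and $\nu_{i+1}=\nu_i-\frac12\sqrt{\eta\nu_i}$, stopping at the first $\nu_n<\eta$. Suppose that $z_i$ is $\eta$-suboptimal for $\Phi_{\nu_i}$. Its suboptimality $g$ for $\Phi_\nu$, where $\nu\in[\nu_{i+1},\nu_i]$, satisfies
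$$g\le\eta+(\nu_i-\nu)\|z(\nu)-z_i\|\le\eta+\sqrt{\eta g}.$$
Here we used strong convexity and $\nu\ge\nu_i/2$. Thus $g\le3\eta$. For $\nu\le\nu_n$, the point $z_n$ has suboptimality at most $\eta+\nu_n/2\le2\eta$. So the points $P(z_i)$ give a piecewise constant path with accuracy $\epsilon/4$.

*Step 3: acceleration.* Assume for now that $P$ is evaluated exactly. We compute $z_i$ from $v_{-1}=v_0=z_{i-1}$, where $z_{-1}=0$, by the iteration
$$w_j=v_j+\frac{1-s}{1+s}(v_j-v_{j-1}),\qquad v_{j+1}=w_j-\frac B2\nabla\Phi_{\nu_i}(w_j),\qquad s=\sqrt{B\nu_i/2}.$$
If the initial suboptimality is $g_0$, then that of $v_j$ is at most $2(1-s)^jg_0$ (Nesterov, 2004, Section 2.2.1). Convexity and smoothness also give
$$\Phi_{\nu_i}(v_{j+1})+\|v_{j+1}-v_j\|^2/B\le\Phi_{\nu_i}(v_j)+\|w_j-v_j\|^2/B .$$
Since $\|w_j-v_j\|\le\|v_j-v_{j-1}\|$, it follows that $\|v_{j+1}-v_j\|^2\le Bg_0$ for all $j$.

The first run has $g_0\le1/B$. It takes $\mathcal O(\ln(1/\epsilon))$ iterations, each moving the center by $\mathcal O(1)$. Every later run has $g_0\le3\eta$. It takes $\mathcal O((B\nu_i)^{-1/2})$ iterations, each moving the center by $\mathcal O(\sqrt{\epsilon B})$.

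A dyadic range $[\nu,2\nu]$ contains $\mathcal O(\sqrt{\nu/\epsilon})$ of the values $\nu_i$. The total number of evaluations of $P$ is therefore
$$J=\mathcal O\big((\epsilon B)^{-1/2}\ln(1/\epsilon)\big),$$
and the center travels a total distance $\mathcal O(\ln(1/\epsilon))$.

*Step 4: inexact evaluations.* Evaluate $P$ with residual norm at most $\zeta=\epsilon4^{-J}$. The gradient step is nonexpansive, and the extrapolation at most triples an error. Hence all computed $v_j$ are within $3^J\zeta$ of the exact ones, and the distance traveled changes by $\mathcal O(1)$.

Each output equals $P(z_i')$ for some $z_i'$ with $\|z_i'-z_i\|\le\epsilon$. Since $\nabla\Phi_\nu$ is $2$-Lipschitz, the function $(\Phi_\nu-\min\Phi_\nu)^{1/2}$ is $1$-Lipschitz. The suboptimality is thus at most $(\sqrt\epsilon/2+\epsilon)^2\le\epsilon$.

By (15), the total cost is $\mathcal O((J+1/\rho)\ln(1/\epsilon))$. Both $(\epsilon B)^{-1/2}$ and $1/\rho$ are of order $\epsilon^{-q/(1+2q)}$, which proves the bound. ∎

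**Proof of Theorem 4(ii).** We use the standard device of hiding a bump between the evaluation points. Suppose that the algorithm uses at most $N$ evaluations. Let $\ell=1/(4N+4)$, and let $m\in(0,1]$ satisfy $m^{\gamma_1-1}\ell\le1$.

Run the algorithm on $L_0(x)=m(x-1)^2/2$. Some interval $(\bar x-\ell,\bar x+\ell)\subset[1/4,3/4]$ contains no evaluation point. The algorithm therefore returns the same path for the two losses
$$L_\pm(x)=L_0(x)\pm\sigma m^{\gamma_1}\ell^3\chi\big((x-\bar x)/\ell\big).$$
For a small absolute constant $\sigma$, we have $m/2\le L_\pm''\le2m$ and $|L_\pm'''|\le(m/2)^{\gamma_1}$. Hence $L_\pm\in\mathcal L$.

At the penalty $\lambda=m(1-\bar x)/\bar x\le3m$, the two regularized minimizers are $\bar x\mp\sigma m^{\gamma_1}\ell^2/(m+\lambda)$. By strong convexity, accuracy for both losses forces $\epsilon\gtrsim m^{2\gamma_1-1}\ell^4$. The choice $m=1$ gives $N\gtrsim\epsilon^{-1/4}$. If $q>0$, the choice $m=\ell^{1/q}$ gives $N\gtrsim\epsilon^{-q/(1+2q)}$. ∎

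## Appendix B. Bounds for the ODE methods

**Proof of Theorem 3(i).** Let $\varphi(s)=-s/(e^s-1)$ on $[0,2]$, extended to $\mathbb R$ along its tangents at the endpoints. Then $1/5\le\varphi'\le1/2$ and $\varphi(0)<0<\varphi(4)$. Define $L'(x)=\varphi(4x)/4$.

The path of this loss is $\theta(t)=t/4$ on $[0,2]$, and the vector field equals $1/4$ along it. Consider the evaluations made by the solver until it completes the step containing $t=1$, or stops. By induction, they are all at points $(t,t/4)$ with $t\in[0,2]$. Suppose that there are at most $N$ of them.

Let $Z$ be the union of their times with $(-\infty,1/2]\cup[1,\infty)$. Define
$$u(s)=\sigma\int_0^s\operatorname{dist}(v,Z)\,dv,\qquad\hat L'(x)=L'(x)+\frac{u(4x)}{4C(4x)},$$
where the last term is zero for $x\le1/8$. For a small absolute constant $\sigma$, both $L''$ and $\hat L''$ lie in $[1/10,1]$ and are Lipschitz with an absolute constant. Both minimizers lie in $[0,1]$. So both losses belong to $\mathcal L$ once $\beta$ is large enough.

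On $[0,2]$ we have
$$C(t)\hat L'(t/4)+t/4=u(t)/4.\tag{16}$$
Differentiating shows that the vector field of $\hat L$ equals $1/4$ at $(t,t/4)$ whenever $u'(t)=0$. This holds at all the evaluation times. The solver therefore returns the same value $\tilde\theta(1)$ for both losses.

By the Cauchy–Schwarz inequality, $u(1)\ge\sigma/(16(N+1))$. By (16), the two exact solutions at $t=1$ then differ by $\Omega(1/(N+1))$. Since $f_1$ is $e^{-1}$-strongly convex, accuracy for both losses forces $N\gtrsim\epsilon^{-1/2}$. ∎

**Proof of Theorem 3(ii).** Let $h=c\sqrt\epsilon$ for a small constant $c$. Implied constants below do not depend on $c$. Define
$$t_1=h,\qquad t_{k+1}-t_k=\alpha=\frac{aC_k}{1+C_k},\qquad a=\frac{h\sqrt{C_k}}{W(C_k)},$$
and stop when $C_N\ge2/\epsilon$. Then $a\lesssim\sqrt c$ and $aC_k\le C_{k+1}-C_k\le2aC_k$. Since $q<1/2$,
$$N\lesssim h^{-1}\int_0^\infty W(C)\,C^{-3/2}\,dC\lesssim h^{-1}.$$

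On $[0,t_1]$ the approximate path is $-t\nabla L(0)$. Assumption (A1) and $\|\nabla^2L(0)\|\le1$ give $\|R(t,\tilde\theta(t))\|\lesssim h^2$ there.

Suppose inductively that $\|R_j\|\le\varrho(C_j)$ for $1\le j\le k$. With $H=\nabla^2L(\theta_k)$, the Euler step is $\delta=-(C_kH+I)^{-1}u$, where
$$u=aC_k\nabla L(\theta_k)=a(R_k-\theta_k).$$
Lemma 1(a) gives $\|u\|\le3a\varrho(C_k)$. For $t=t_k+w\alpha$ with $w\in[0,1]$, direct expansion yields
$$R(t,\theta_k+w\delta)-R_k=(1+C_k)(e^{w\alpha}-1-w\alpha)\nabla L(\theta_k)+w(C(t)-C_k)H\delta+C(t)E_{\theta_k}(w\delta).$$
By Lemma 1(b), the norm of the right side is at most
$$3a\|u\|+2\beta C_k^{1-\gamma_1}\|u\|^2\lesssim a^2W(C_k)=ah\sqrt{C_k}\lesssim h\big(\sqrt{C_{k+1}}-\sqrt{C_k}\big).$$
Summing over the steps gives $\|R(t,\tilde\theta(t))\|\lesssim h\sqrt{C(t)}$ on $[t_1,t_{k+1}]$. Since $h\le C(t)\le4/\epsilon$, this bound is at most $\varrho(C(t))$ for small $c$, which completes the induction. For small $c$ it also verifies the hypothesis of Lemma 1(c). ∎
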